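# THE PRICE OF A FIXED COEFFICIENT: DOUBLY EXPONENTIAL COMPLEXITY OF ANCHORED MIRROR DESCENT IN ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularized Nash dynamics and related methods penalize the KL divergence to an anchoring strategy, keep the coefficient fixed, and periodically move the anchor to the current iterate. The anchors converge in every zero-sum matrix game, but to our knowledge no game-independent bound on their speed is known. We show that their worst-case complexity is doubly exponential in the number of actions. For any fixed coefficient and small $\varepsilon$, the number of anchor updates needed before *some* anchor is an $\varepsilon$-equilibrium of a $d\times d$ game lies between $(1/\varepsilon)^{2^{\Omega(d)}}$ and $(1/\varepsilon)^{2^{O(d^2\log d)}}$. The lower bound holds at constant accuracy, with exact gradients and a uniform start. In contrast, slightly shrinking each anchor toward the uniform strategy reduces the count to $\tilde O(\log d/\varepsilon)$. The upper bound combines an anytime last-iterate estimate, polynomial in a Hoffman constant, with a proof that every game is well conditioned at one of a few scales. Both bounds also hold for optimistic multiplicative weights. That method therefore has a game-independent polynomial best-iterate rate in every dimension, with an exponent that must decay exponentially in the dimension.

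## 1 INTRODUCTION

No-regret learners in a zero-sum game approach a Nash equilibrium (NE) on average, while the strategies they actually play may cycle (Mertikopoulos et al., 2018). Averaging is awkward when strategies are neural networks, so one would like individual iterates to be good. Regularization stops the cycling but moves the equilibrium.

There are two standard ways to remove this bias. **(1)** One can let the regularization coefficient vanish (Cen et al., 2021; Fiegel et al., 2026). **(2)** One can keep it fixed, regularize toward an anchor, and periodically reset the anchor to the current strategy (Perolat et al., 2021; Sokota et al., 2023; Abe et al., 2024). With the KL divergence, the second approach underlies the Stratego agent of Perolat et al. (2022) and methods for aligning language models (Liu et al., 2024).

Anonymous (2027) recently asked whether a fixed coefficient suffices under bandit feedback, and obtained a last-iterate rate of $\tilde O(t^{-1/4})$ with the log-barrier. Their anchor is *boosted*: each reset pulls it toward the center of the strategy space. Their Lemma D.3 and Remark D.4 show that this pull reproduces a vanishing coefficient, up to a small error. Their result thus leaves a basic question open: *how fast is anchoring when the coefficient is fixed and nothing pulls the anchor back?*

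We answer this question for KL anchors. We use exact gradients, so the obstruction we find is unrelated to estimation. Our contributions are as follows.

- We construct $d\times d$ games in which **every** iterate of the first $(1/\varepsilon)^{2^{\Omega(d)}}$ epochs has exploitability above $\varepsilon$ (Theorem 3.8). Neither solving each regularized game exactly nor selecting the best checkpoint helps.
- We prove that in every $d\times d$ game, one of the first $(1/\varepsilon)^{2^{O(d^2\log d)}}$ anchors is an $\varepsilon$-NE (Theorem 3.7). The bound involves no condition number and no uniqueness assumption.
- We give an anytime last-iterate bound that is polynomial in the Hoffman constant of the game (Theorem 3.4).
- We extend all three results to optimistic multiplicative weights (OMWU) and entropic mirror-prox. Cai et al. (2025) proved a game-independent polynomial best-iterate rate for OMWU in $2\times2$ games and left larger games open. Theorem 4.2 gives such a rate in every dimension, and shows that no single exponent works in all dimensions.

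## 2 Preliminary and Algorithms

Logarithms, exponentials and inequalities of vectors are coordinatewise. The symbols $c$, $C$, $d_0$ and $O(\cdot)$ refer to absolute constants.

**Matrix Games.** Let $A\in[0,1]^{m\times n}$ with $m,n\ge2$, and put $K=m+n$ and $L=\log(mn)\le K$. A profile is $w=(\mu,\nu)\in\mathcal W=\Delta_m\times\Delta_n$, and we call $\mu$ and $\nu$ its two *blocks*. Its exploitability gap is
$$\mathrm{EG}(w)=\max_{\nu'}\mu^\top A\nu'-\min_{\mu'}\mu'^\top A\nu .$$
This function is 1-Lipschitz in $\ell_1$. A profile with $\mathrm{EG}(w)\le\varepsilon$ is an $\varepsilon$-NE.

**Skew-Symmetric Formulation.** Subtract the value of the game from every entry of $A$ to obtain $\tilde A$, and set
$$M=\begin{pmatrix}0&-\tilde A\\ \tilde A^\top&0\end{pmatrix},\qquad\text{so that}\qquad \mathrm{EG}(w)=\max_{i\le m}(Mw)_i+\max_{i>m}(Mw)_i. \tag{1}$$
Both maxima are nonnegative, $M^\top=-M$, and $\|M\|_{\max}\le1$. The subtraction affects none of the updates below, so the players need not know the value.

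**Entropic Geometry.** Let $\mathcal P(\sigma,g)$ be the profile proportional to $\sigma e^{g}$ on each block. Entropy $\mathrm{Ent}$ and divergence $\mathrm{KL}$ are summed over both blocks. With $\|w\|^2=\|\mu\|_1^2+\|\nu\|_1^2$, Pinsker's inequality gives
$$\|w-w'\|^2\le2\,\mathrm{KL}(w\|w'),\qquad \|w-w'\|_1\le2\sqrt{\mathrm{KL}(w\|w')}.$$

**Anchored Mirror Descent.** We study the following method.

> **Algorithm 1: Anchored mirror descent with a fixed coefficient**
>
> **Input:** coefficient $\lambda>0$, relaxation $0<\gamma\le\lambda^2/(1+\lambda^2)$, epoch length $H$.
>
> Let $\sigma_0$ be uniform. For $k=1,2,\dots$:
>
> 1. Set $z_0=\sigma_{k-1}$.
> 2. For $0\le h<H$, set $z_{h+1}=\mathcal P\big(z_h,\ \tfrac\gamma\lambda\,[Mz_h-\lambda(\log z_h-\log\sigma_{k-1})]\big)$.
> 3. Reset the anchor to $\sigma_k=z_H$.

We allow $H=\infty$. In that case $\sigma_k=\lim_h z_h$ is the unique equilibrium of the regularized game, characterized by $\sigma_k=\mathcal P(\sigma_{k-1},M\sigma_k/\lambda)$. This is the outer loop of regularized Nash dynamics.

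Define the effective step and a size parameter by
$$\eta=\frac{1-(1-\gamma)^H}{\lambda},\qquad \Gamma=K\max\{\eta,1/\eta\}.$$

**Lemma 2.1 (One Epoch as One Step).** *There are profiles $w_1,w_2,\dots$ with the following properties.*

- **(P1)** $\sigma_k=\mathcal P(\sigma_{k-1},\eta Mw_k)$.
- **(P2)** *The profile $w_k$ and all iterates of epoch $k$ are convex combinations of points $\mathcal P(\sigma_{k-1},\eta'Mv)$, where $0\le\eta'\le\eta$, $v\in\mathcal W$ and $v\le e^{4\eta\|M\|_{\max}}\sigma_{k-1}$.*
- **(P3)** *Let $a_k=\mathrm{KL}(w_k\|\sigma_{k-1})$, $b_k=\mathrm{KL}(w_k\|\sigma_k)$ and $b_0=0$. If $H\ge H_0$, then $b_k\le(a_k+b_{k-1})/4$. Here $H_0$ depends only on $\lambda$ and $\gamma$.*

Our upper bounds assume $H\ge H_0$ and use only (P1) and (P3). The lower bound holds for every $H$. It uses only (P1), (P2) and the symmetry between the players.

## 3 Convergence of the Anchors in Matrix Games

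Write $q_k=\sum_{j=1}^kw_j$ and $\bar w_k=q_k/k$. By (P1), $\sigma_k=\mathcal P(\sigma_0,\eta Mq_k)$.

### 3.1 Bounding the Exploitability Gap by a Clipped Divergence

We begin with standard regret and path-length estimates (cf. Rakhlin & Sridharan, 2013; Anagnostides et al., 2022).

**Lemma 3.1.** *For every $k$, we have $\sum_{j\le k}a_j\le3L/2$, $\sum_{j\le k}b_j\le L/2$ and $\sum_{j\le k}j(b_j-a_j)\le0$. Moreover,*
$$\mathrm{EG}(\bar w_k)\le\frac L{\eta k},\qquad \eta Mq_k\le L\mathbf 1+\log\sigma_k\le L\mathbf 1.$$

Since the average is good, it suffices to show that $\sigma_k$ is close to $\bar w_k$. The divergence $\mathrm{KL}(\bar w_k\|\sigma_k)$ is unsuitable for this: a dominated action has average weight about $1/k$ and log-weight about $-k$, so it contributes a constant. We therefore clip the logarithms at a level $B>0$:
$$u_k=\max\{\log\sigma_k,-B\}.$$

**Lemma 3.2 (Clipped Logarithms Move Slowly).** $\sum_{j\le k}\|u_j-u_{j-1}\|_1\le4K\sqrt{B\Gamma}\,k^{3/4}$.

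Let $D$ be the matrix obtained by stacking $M$, $-I_K$ and the two rows $\pm(\mathbf 1_m^\top,-\mathbf 1_n^\top)$. The cone $\{x:Dx\le0\}$ consists of the nonnegative multiples of equilibria.

**Definition 3.3.** Let $R\ge1$ and $\tau\ge0$. The game is *$(R,\tau)$-regular* if, whenever $\beta\ge0$ and $Dq\le\beta\mathbf 1$, there is an $x$ with
$$\|q-x\|_\infty\le\beta R,\qquad Dx\le\tau\|q\|_1\mathbf 1 .$$

For $\tau=0$ this is the error bound of Hoffman (1952). Every game satisfies it for some $R$, but $R$ is unbounded even among $2\times2$ games. A positive $\tau$ lets us ignore features of the game that are too small to have acted yet.

**Theorem 3.4 (Last-Iterate Bound).** *If the game is $(R,k^{-3})$-regular, then*
$$\mathrm{EG}(\sigma_k)\le C_1\Gamma^2R\,k^{-1/9},$$
*where $C_1\ge1$ is absolute. In particular, an $(R,0)$-regular game satisfies this bound for all $k\ge1$.*

The proof expands the clipped divergence by summation by parts. It then splits each $q_j$ into a multiple of a near-equilibrium and a bounded remainder. The first part almost vanishes on the clipped coordinates, by complementary slackness. Lemma 3.2 controls the remainder.

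### 3.2 Bounding the Number of Ill-Conditioned Scales

Let $\mathcal R$ be the set of numbers $|P/Q|$, where $P$ and $Q$ are nonzero square minors of the matrix $[D\ \ \mathbf 1]$.

**Lemma 3.5.** *If $\mathcal R$ has no element in $(\tau,1/R)$, then the game is $(R,\tau)$-regular.*

The set $\mathcal R$ can have exponentially many elements. However, they are all low-degree rational functions of only $mn$ numbers, and this prevents them from occupying many widely separated scales.

**Proposition 3.6 (Every Game Is Regular at Some Scale).** *Let $R_0\ge2$ and $R_j=R_0^{54^j}$. Every game is $(R_j,R_j^{-54})$-regular for some $j\le Cmn\log(mn)$.*

### 3.3 Game-Independent Upper Bound on the Exploitability Gap

**Theorem 3.7.** *For every $A\in[0,1]^{m\times n}$ and $\varepsilon\in(0,1)$, there is a*
$$k\le(\Gamma/\varepsilon)^{2^{Cmn\log(mn)}}$$
*such that both $\sigma_k$ and $w_k$ are $\varepsilon$-NE.*

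*Proof.* Apply Proposition 3.6 with $R_0=\lceil4C_1\Gamma^2/\varepsilon\rceil$, and let $R=R_j$ be the resulting scale. By Lemma 3.1, some integer $k\in[R^{18}/2,R^{18}]$ has $b_k\le L/R^{18}$.

Since $k^{-3}\ge R^{-54}$, Theorem 3.4 gives $\mathrm{EG}(\sigma_k)\le2C_1\Gamma^2/R\le\varepsilon/2$. Hence $\mathrm{EG}(w_k)\le\varepsilon/2+2\sqrt{b_k}\le\varepsilon$. Finally, $k\le R_0^{18\cdot54^j}$ and $R_0\le(\Gamma/\varepsilon)^{O(1)}$. ∎

### 3.4 Doubly Exponential Lower Bound on the Exploitability Gap

In the preceding proof, each bad scale raises the running time to a constant power. We now show that this can happen $\Omega(d)$ times in succession.

**Theorem 3.8.** *Let $d\ge d_0$ and $0<\varepsilon\le c\min\{1,1/\eta\}$. There is a $d\times d$ game in which every iterate of every epoch*
$$k\le(\eta\varepsilon)^{-2^{cd}}$$
*has exploitability greater than $\varepsilon$. For those $k$ in this range with $k\ge(\eta\varepsilon)^{-2}$, one even has $\mathrm{EG}(\sigma_k)\ge c\min\{1,1/\eta\}$.*

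Some restriction on $\varepsilon$ is necessary, because $\mathrm{EG}(\sigma_1)\le L/\eta$ when $H=\infty$.

The hard game is $A=\frac12\mathbf 1\mathbf 1^\top-G/\eta$ for a skew-symmetric matrix $G$. Its actions are copies of the following *types*:

- three types $(j,s)$, $s\in\mathbb Z_3$, on each *level* $j=1,\dots,J$;
- six *probes* $[\pi,s]$, with $\pi\in\{0,1\}$ and $s\in\mathbb Z_3$.

For parameters $0<\omega\le\kappa$, put $\omega_j=\omega^{(5/4)^{j-1}}$ and $\delta_j=\omega_j^{5/4}$. The matrix $G$ vanishes between probes, and is otherwise determined by
$$\begin{aligned}
G_{(j,s+1),(j,s)}&=\omega_j,\qquad\qquad G_{(j,s),(l,s')}=\delta_j\quad(l<j),\\
G_{[\pi,s],(j,s')}&=\kappa\Big(\mathbf 1\{j\ge2,\ j\equiv\pi \bmod 2\}\big(\mathbf 1\{s=s'\}-\tfrac13\big)-\tfrac1{100}\Big).
\end{aligned}\tag{2}$$

Each level is a rock–paper–scissors game, rotating with period about $1/\omega_j$. Anchoring would need about $1/\omega_j^2$ epochs to damp this rotation. Before that happens, level $j+1$ absorbs the mass of level $j$ and starts a much slower rotation.

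At every moment after the first level has been absorbed, some probe profits from the current position of the rotation. Yet every probe loses on average, so the algorithm never gives the probes enough weight to intervene.

Theorems 3.7 and 3.8 together give, for $H\ge H_0$, $d\ge d_0$ and all $k\ge1$,
$$c\min\{1,\tfrac1\eta\}\;k^{-2^{-cd}}\ \le\ \sup_{A\in[0,1]^{d\times d}}\ \min_{j\le k}\mathrm{EG}(\sigma_j)\ \le\ \Gamma\,k^{-2^{-Cd^2\log d}}. \tag{3}$$
Taking $\varepsilon=k^{-1/2}/\eta$ in Theorem 3.8 also shows that $\sup_A\mathrm{EG}(\sigma_k)$ does not tend to zero. The last-iterate bound of Theorem 3.4 must therefore depend on the game.

For comparison, consider the entropic version of the boosted anchor of Anonymous (2027), with a constant pull $\rho\in(0,1]$. The following is a proximal form of the analysis of Cen et al. (2021).

**Proposition 3.9.** *If $\sigma_k=\mathcal P(\sigma_{k-1}^{1-\rho},M\sigma_k/\lambda)$ for all $k$, then $\mathrm{EG}(\sigma_k)\le\lambda\rho L+2\sqrt L\,e^{-\rho k/2}$.*

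With $\rho=\min\{1,\varepsilon/(2\lambda L)\}$, accuracy $\varepsilon$ is reached after $O((1+\lambda L/\varepsilon)\log(2L/\varepsilon))$ updates. The pull thus turns a doubly exponential dependence on $d$ into a nearly logarithmic one.

## 4 Best-Iterate Convergence of Optimistic Methods

OMWU (Rakhlin & Sridharan, 2013) and entropic mirror-prox (Nemirovski, 2004) start from the uniform profile $w_0=\sigma_0$. Both update $\sigma_k$ by (P1), with
$$w_k=\mathcal P(\sigma_{k-1},\eta Mw_{k-1})\quad\text{(OMWU)},\qquad w_k=\mathcal P(\sigma_{k-1},\eta M\sigma_{k-1})\quad\text{(mirror-prox)}.$$

**Lemma 4.1.** *For $0<\eta\le1/4$, both methods satisfy (P1)–(P3).*

Both methods also treat the two players symmetrically, so the proofs for Section 3 apply unchanged.

**Theorem 4.2.** *For OMWU and entropic mirror-prox with $0<\eta\le1/4$, Theorems 3.4, 3.7 and 3.8 hold, with each step counted as an epoch. The bounds (3) hold both for the sequence $(\sigma_j)$ and for the played sequence $(w_j)$.*

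## 5 Conclusions

With a fixed KL coefficient and plain anchor resets, the best iterate converges at a game-independent polynomial rate in each dimension. Even so, constant accuracy can take doubly exponentially many resets. A small pull on the anchor removes this obstruction.

The results have limits. The exponents $d$ and $d^2\log d$ do not match, and the constants in the lower bound are far from practical. The hard games also need payoffs with exponentially many bits. This is unavoidable, since Theorem 3.4 and Lemma 3.5 give a bound that is singly exponential in a polynomial of the input length. We have not analyzed noisy feedback or unboosted log-barrier anchors.

## A Related Works

**Anchoring with a Fixed Coefficient.** Exact anchoring is the Bregman proximal point method (Eckstein, 1993). Property (P3) is a lagged form of the relative-error criterion of Solodov & Svaiter (2000). Perolat et al. (2021), Abe et al. (2024) and Liu et al. (2024) prove asymptotic convergence of KL anchors. The rates of Abe et al. (2024; 2025) use Euclidean penalties, and Theorem 3.8 shows that they cannot carry over to plain KL anchors. The contraction of the inner loop in Appendix B follows Sokota et al. (2023).

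**Iterate Convergence of Optimistic Methods.** OMWU converges linearly with game-dependent constants (Wei et al., 2021, for games with a unique NE; see also arXiv:2612.48891). Cai et al. (2024) show that it has no game-independent last-iterate rate. Our probes use their observation that an action with a long losing record stays negligible after it becomes profitable. Their $2\times2$ games still have good early iterates, and Cai et al. (2025) prove a best-iterate rate of $O(k^{-1/6})$ in that dimension. Our chain of rotations is what makes *all* early iterates bad.

The nearly conserved product in Appendix E is the familiar invariant of replicator dynamics (see Mertikopoulos et al., 2018). The counting in Proposition 3.6 is a Siegel-type pigeonhole argument, of the kind Strassen (1974) applies to rapidly growing sequences.

## B Proof for Sections 2 and 4: Properties of the Updates

Suppose that $\log z^+=(1-\gamma)\log z+\gamma\log z^\star+\xi$ up to blockwise constants. Pairing this equation with $z^+-z^\star$ gives
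$$\mathrm{KL}(z^\star\|z^+)+(1-\gamma)\mathrm{KL}(z^+\|z)+\gamma\,\mathrm{KL}(z^+\|z^\star)=(1-\gamma)\mathrm{KL}(z^\star\|z)+\langle\xi,z^+-z^\star\rangle. \tag{4}$$
We also use that $\mathcal P(\sigma,g)$ is within a factor $e^{\pm2\|g\|_\infty}$ of $\sigma$ in every coordinate.

**Proof of Lemma 2.1.** Write $\sigma=\sigma_{k-1}$, and let $z^\star=\mathcal P(\sigma,Mz^\star/\lambda)$ be the regularized equilibrium. The inner step satisfies (4) with $\xi=\frac\gamma\lambda M(z_h-z^\star)$. By skew-symmetry and Pinsker's inequality,
$$\langle\xi,z_{h+1}-z^\star\rangle=\tfrac\gamma\lambda\langle M(z_h-z_{h+1}),z_{h+1}-z^\star\rangle\le\tfrac{2\gamma}\lambda\sqrt{\mathrm{KL}(z_{h+1}\|z_h)\,\mathrm{KL}(z_{h+1}\|z^\star)}.$$
Since $\gamma^2/\lambda^2\le\gamma(1-\gamma)$, the left side of (4) absorbs this term. Hence
$$\mathrm{KL}(z^\star\|z_h)\le(1-\gamma)^h\,\mathrm{KL}(z^\star\|\sigma).$$

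Unrolling the inner loop gives
$$z_h=\mathcal P\Big(\sigma,\ \tfrac\gamma\lambda\sum_{i<h}(1-\gamma)^{h-1-i}Mz_i\Big).$$
For finite $H$, let $w_k$ be the average of $z_0,\dots,z_{H-1}$ with weights proportional to $(1-\gamma)^{H-1-i}$. For $H=\infty$, let $w_k=z^\star$. Then (P1) holds. All these points are at most $e^{2\eta\|M\|_{\max}}\sigma$, so (P2) holds too.

It remains to prove (P3). If $H=\infty$, then $b_k=0$. Otherwise, note that $z_h$, $z^\star$ and $w_k$ are all within a factor $e^{\pm2/\lambda}$ of $\sigma$. On that region, $\mathrm{KL}(z\|z')$ is comparable to
$$|z-z'|_\sigma^2:=\sum_i(z_i-z_i')^2/\sigma_i,$$
with constants depending only on $\lambda$. The contraction therefore gives
$$|z_H-z^\star|_\sigma+|w_k-z^\star|_\sigma\le C_\lambda H(1-\gamma)^{(H-1)/2}\,|\sigma-z^\star|_\sigma .$$
The prefactor tends to zero as $H\to\infty$. By the triangle inequality, $b_k\le a_k/4$ once $H\ge H_0(\lambda,\gamma)$. ∎

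**Proof of Lemma 4.1.** Property (P1) holds by definition. Property (P2) holds because $w_{k-1}\le e^{4\eta\|M\|_{\max}}\sigma_{k-1}$.

For (P3), let $v$ be $w_{k-1}$ for OMWU and $\sigma_{k-1}$ for mirror-prox. Hoeffding's lemma on each block gives $b_k\le\frac{\eta^2}2\|w_k-v\|^2$. In both cases $\|w_k-v\|^2\le4(a_k+b_{k-1})$, so $b_k\le(a_k+b_{k-1})/8$. ∎

## C Proof for Section 3.1: The Last-Iterate Bound

Let $\Psi_k^1$ and $\Psi_k^2$ be the logarithms of the two block sums of $e^{\eta Mq_k}$. On block $p\in\{1,2\}$ we have $\log\sigma_k=\eta Mq_k-\Psi_k^p$. Put
$$g_k=\log\sigma_k-\log\sigma_{k-1},\qquad \psi_k^p=\Psi_k^p-\Psi_{k-1}^p.$$
Then $|\psi_k^p|\le\eta$ and $\|g_k\|_\infty\le2\eta$. Using the index $p$ to restrict sums to block $p$, we have
$$\psi_k^p=\eta\langle w_k,Mw_k\rangle_p+b_k^p-a_k^p,\qquad \psi_k^1+\psi_k^2=b_k-a_k. \tag{5}$$

**Proof of Lemma 3.1.** All sums run over $j\le k$. Summing (P3) gives $\sum b_j\le\frac13\sum a_j$. Summing it with weights $j$ gives $\sum jb_j\le\frac14\sum ja_j+\frac12\sum jb_j$, so $\sum j(b_j-a_j)\le0$.

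By (1), each $\Psi_k^p$ is nonnegative. By (1) and (5),
$$0\le\eta k\,\mathrm{EG}(\bar w_k)\le\Psi_k^1+\Psi_k^2=L-\sum(a_j-b_j)\le L-\tfrac23\sum a_j .$$
This bounds $\mathrm{EG}(\bar w_k)$, $\sum a_j$ and $\sum b_j$. It also gives $\Psi_k^p\le L$, which is the last claim. ∎

**Proof of Lemma 3.2.** By Lemma 3.1 and Cauchy–Schwarz,
$$\sum_{j<k}\|w_{j+1}-w_j\|_1\le2\sum_{j<k}\big(\sqrt{a_{j+1}}+\sqrt{b_j}\big)\le4\sqrt{kL}.$$
By (5), on block $p$ the coordinate $g_{j,i}$ differs from $\eta[(Mw_j)_i-\langle w_j,Mw_j\rangle_p]$ by at most $a_j+b_j$. The bracket is 2-Lipschitz in $w_j$ for the $\ell_1$ norm. Thus
$$\sum_{j<k}\|g_{j+1}-g_j\|_\infty\le8\eta\sqrt{kL}+4L .$$

Now fix a coordinate and omit its index. The increment $u_j-u_{j-1}$ lies between $0$ and $g_j$, and $|u_j|\le B$. Summation by parts gives
$$\sum_{j\le k}(u_j-u_{j-1})^2\le\sum_{j\le k}g_j(u_j-u_{j-1})=g_ku_k-g_1u_0-\sum_{j<k}(g_{j+1}-g_j)u_j\le16B\Gamma\sqrt k .$$
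Apply Cauchy–Schwarz and sum over the $K$ coordinates. ∎

**Proof of Theorem 3.4.** Set
$$r=LR/\eta\le\Gamma R,\qquad \zeta=2k^{-2},\qquad B=5\Gamma^2R+\log k,\qquad \Delta_j=u_j-u_{j-1}.$$

*Step 1: Expansion.* Telescoping gives
$$-\langle q_k,u_k\rangle=-\sum_{j\le k}\langle w_j,u_j\rangle-\sum_{j\le k}\langle q_{j-1},\Delta_j\rangle .$$
Since $u_j\ge\log\sigma_j$, we have $-\langle w_j,u_j\rangle\le\mathrm{Ent}(w_j)+b_j$. Concavity of entropy then yields
$$k\langle\bar w_k,\log\bar w_k-u_k\rangle\le\frac L2-\sum_{j\le k}\langle q_{j-1},\Delta_j\rangle. \tag{6}$$

Fix $j\le k$. Lemma 3.1 gives $Dq_{j-1}\le(L/\eta)\mathbf 1$. By regularity there is an $x$, with block sums $x^{(1)}$ and $x^{(2)}$, such that
$$\|q_{j-1}-x\|_\infty\le r,\qquad Mx\le\zeta\mathbf 1,\qquad x\ge-\zeta\mathbf 1,\qquad|x^{(1)}-x^{(2)}|\le\zeta .$$
Consequently,
$$-\langle q_{j-1},\Delta_j\rangle\le r\|\Delta_j\|_1+\underbrace{\langle -x,g_j\rangle}_{\rm(I)}+\underbrace{\langle x,g_j-\Delta_j\rangle}_{\rm(II)}. \tag{7}$$

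*Step 2: Term (I).* By skew-symmetry and (5),
$$\mathrm{(I)}=\eta\langle Mx,w_j\rangle+x^{(1)}\psi_j^1+x^{(2)}\psi_j^2\le3\eta\zeta+x^{(1)}(b_j-a_j).$$
Here $|x^{(1)}-j|\le1+Kr$. By Lemma 3.1, the sum of (I) over $j\le k$ is at most
$$3\eta\zeta k+2L(1+Kr)=O(\Gamma^3R).$$

*Step 3: Term (II).* Let $S$ be the set of coordinates where $g_j\ne\Delta_j$. For $i\in S$, clipping is active at time $j-1$ or $j$, so $\log\sigma_{j-1,i}\le-B+2\eta$. Lemma 3.1 and the choice of $B$ give
$$(Mx)_i\le(L-B+2\eta)/\eta+Kr\le-1 .$$
All products $(x_i+\zeta)(\zeta-(Mx)_i)$ are nonnegative, and $\langle x,Mx\rangle=0$. Therefore
$$\sum_{i\in S}(x_i+\zeta)\le\sum_i(x_i+\zeta)\big(\zeta-(Mx)_i\big)\le\zeta\big((K+1)\|x\|_1+K\zeta\big).$$
Since $\|x\|_1\le2k+Kr$, it follows that $\sum_{i\in S}|x_i|=O(\zeta K(k+Kr))$. Also $\|g_j-\Delta_j\|_\infty\le2\eta$. Hence the sum of (II) over $j\le k$ is $O(\Gamma^3R)$.

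*Step 4: Conclusion.* Insert these bounds and Lemma 3.2 into (6) and (7):
$$\langle\bar w_k,\log\bar w_k-u_k\rangle\le C\Gamma^4R^{3/2}\sqrt{\log(ek)}\;k^{-1/4}.$$
Let $\hat\sigma$ be the blockwise normalization of $e^{u_k}$. Clipping adds total mass at most $Ke^{-B}\le1/k$. So $\|\hat\sigma-\sigma_k\|_1\le2/k$, and $\mathrm{KL}(\bar w_k\|\hat\sigma)$ exceeds the left side above by at most $1/k$. Finally,
$$\mathrm{EG}(\sigma_k)\le\frac L{\eta k}+2\sqrt{\mathrm{KL}(\bar w_k\|\hat\sigma)}+\frac2k\le C_1\Gamma^2R\,k^{-1/9}.\qquad∎$$

## D Proof for Section 3.2: Regularity at Some Scale

**Proof of Lemma 3.5.** Suppose $Dq\le\beta\mathbf 1$, and let $y$ range over probability vectors on the rows of $D$. The minimax theorem gives
$$\min_{\|q-x\|_\infty\le\beta R}\ \max_i\,(Dx)_i=\max_y\big\{y^\top Dq-\beta R\|D^\top y\|_1\big\}. \tag{8}$$
Fixing the signs of $D^\top y$ divides the simplex into polytopes on which the objective is linear. Some maximizer $y$ is therefore a vertex of one of these polytopes.

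Let $I$ be the support of $y$. Since $y$ is a vertex, there is a set $I'$ of $|I|-1$ columns such that $N=[D_{I,I'}\ \ \mathbf 1]$ is invertible and $y_I^\top N=(0,\dots,0,1)$. By Cramer's rule, for each column $l$,
$$(D^\top y)_l=\det[D_{I,I'}\ \ D_{I,l}]\,/\det N .$$
So $\|D^\top y\|_\infty$ is zero or belongs to $\mathcal R$. If it is at least $1/R$, then (8) is at most $\beta-\beta=0$. Otherwise it is at most $\tau$, and (8) is at most $\tau\|q\|_1$. ∎

**Proof of Proposition 3.6.** Suppose regularity fails for $j=0,\dots,2t-2$. We show that $t=O(mn\log(mn))$.

By Lemma 3.5, each interval $(1/R_{j+1},1/R_j)$ in this range meets $\mathcal R$. Using only even $j$, we obtain $x_1,\dots,x_t\in\mathcal R$ with $x_1\le1/2$ and $x_{i+1}\le x_i^2$. By induction,
$$x_i\le\tfrac12\prod_{l<i}x_l .$$
Consider the products $x_I=\prod_{i\in I}x_i$ for $I\subseteq[t]$. Any two of them differ by a factor of at least 2, as one sees from the largest index on which the two sets differ. Hence no nonempty signed sum of distinct products vanishes.

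Write $x_i=|P_i/Q_i|$, and regard these minors as polynomials in the $mn$ entries of $\tilde A$. They have integer coefficients, degree at most $K+1$, and coefficient $\ell_1$ norm at most $(K+1)!$. Define
$$f_I=\prod_{i\in I}P_i\prod_{i\notin I}Q_i .$$
At $\tilde A$, the value of $f_I$ is $\pm x_I\prod_iQ_i$. Therefore the $2^{2^t}$ sums $\sum_{I\in\mathcal F}f_I$, indexed by families $\mathcal F$ of subsets of $[t]$, take distinct values at $\tilde A$. In particular they are distinct polynomials.

Each of these sums has degree at most $t(K+1)$ and integer coefficients bounded by $Z=(2(K+1)!)^t$. Counting such polynomials gives
$$2^t\le\big(t(K+1)+1\big)^{mn}\log_2(2Z+1).$$
Thus $t=O(mn\log(tK))$, which implies $t=O(mn\log(mn))$. ∎

## E Proof for Section 3.4: The Lower Bound and Boosted Anchors

### E.1 Nearly conserved quantities

Assume $\omega\le\kappa\le\min\{\eta/2,1/100\}$. Then $\|G\|_{\max}\le\kappa$ and $A$ has entries in $[0,1]$. The game has value $1/2$, and $\eta M(\mu,\nu)=(G\nu,G\mu)$.

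By symmetry, the two players have identical iterates. In E.1–E.3 we therefore write $\sigma_k,w_k,q_k$ for one player's vectors, with copies of the same type merged. Then
$$\sigma_k\propto\tilde\sigma_k:=\sigma_0e^{Gq_k},\qquad \mathrm{EG}(z,z)=\frac2\eta\max_i(Gz)_i,\qquad \tfrac12\sigma_{k-1}\le w_k\le2\sigma_{k-1}.$$

For a vector $z$, let $z(j)$, $z({<}j)$ and $z({\le}j)$ be the masses of the indicated levels, and let $z(\Pi)$ be the mass of the probes. Define
$$p_k(j,s)=\frac{\sigma_k(j,s)}{\sigma_k(j)},\qquad Y_k(j)=\log\frac{\sigma_k(j)}{\sigma_k({<}j)}\quad(j\ge2),$$
$$e_k=\sum_j\omega_j^2\,\sigma_{k-1}(j)+\kappa\,\sigma_{k-1}(\Pi),\qquad \mathcal E_k=\sum_{t=1}^k e_t .$$

**Lemma E.1.** *With absolute implied constants,*
$$Y_k(j)=Y_0(j)+\delta_j\,q_k({\le}j)+O(\mathcal E_k), \tag{9}$$
$$\log p_k(j,s)=\log p_0(j,s)+\omega_j\big(q_k(j,s-1)-q_k(j,s+1)\big)+O(\mathcal E_k), \tag{10}$$
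$$\log\tilde\sigma_k({\le}J)=\log\sigma_0({\le}J)+O(\mathcal E_k). \tag{11}$$

*Proof.* Let $U$ be either level $j$ or the union of the levels up to $j$. For $i\in U$, the levels outside $U$ contribute to $(Gz)_i$ an amount $F_U(z)$ that does not depend on $i$. In the two cases,
$$F_{j}(z)=\delta_jz({<}j)-\sum_{l>j}\delta_lz(l),\qquad F_{\le j}(z)=-\sum_{l>j}\delta_lz(l).$$
Put $f_i(z)=(Gz)_i-F_U(z)$ for $i\in U$.

Fix $k$, write $\sigma=\sigma_{k-1}$, and let $p$ be $\sigma$ conditioned on $U$. For $i\in U$ on level $l$, set $\phi_i=\omega_l\,\sigma(U)+\kappa\,\sigma(\Pi)$. Outside the probe columns, row $i$ of $G$ is bounded by $\omega_l$. Hence
$$|f_i(z)|\le2\phi_i\quad\text{whenever }0\le z\le2\sigma,\qquad\text{and}\qquad \mathbb E_p\phi^2\le2e_k .$$

Each point in (P2), conditioned on $U$, is proportional to $p\,e^{(\eta'/\eta)f(v)}$ with $v\le2\sigma$. Its coordinates are thus $p_i(1+O(\phi_i+\mathbb E_p\phi))$. The same holds for $\hat w$, the conditional distribution of $w_k$ on $U$, which is a mixture of these. It follows that
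$$\log\mathbb E_pe^{f(w_k)}=\mathbb E_pf(w_k)+O(e_k)=\mathbb E_{\hat w}f(w_k)+O(e_k)=O(e_k).$$
In the last step, the interaction inside $U$ cancels by skew-symmetry, and the probes contribute $O(\kappa\sigma(\Pi))$. We conclude that
$$\log\tilde\sigma_k(U)-\log\tilde\sigma_{k-1}(U)=F_U(w_k)+O(e_k).$$

Now sum over time. The identity $F_j(z)-F_{\le j-1}(z)=\delta_jz({\le}j)$ gives (9), and $F_{\le J}=0$ gives (11). Equation (10) follows from
$$(Gw_k)_{(j,s)}-F_j(w_k)=\omega_j\big(w_k(j,s-1)-w_k(j,s+1)\big)+O(e_k).\qquad∎$$

### E.2 Choice of parameters and control of the errors

Choose an absolute $\varepsilon_1>0$ such that $\mathcal E_k\le\varepsilon_1$ makes every error term in (9)–(11) at most $0.01$. Set
$$\alpha=\min\{10^{-4},\varepsilon_1/1600\},\qquad \kappa=\min\{\eta/2,\alpha/3\},\qquad J=\lfloor\alpha d/20\rfloor .$$
The $\omega_j$ decay doubly exponentially. Hence there is an absolute $\omega_*>0$ such that every $\omega\le\omega_*$ satisfies
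$$5\sum_{j\ge1}\omega_j^{1/4}\le10^{-3},\qquad\sum_{j\ge1}2^{j+7}\omega_j^{7/16}\le\frac{\alpha\varepsilon_1}2,\qquad\sup_{j\ge1}\,2^{j+2}e^{-\omega_j^{-1/4}/4}\le\alpha^2. \tag{12}$$
From now on, $\omega\le\min\{\omega_*,\kappa\}$.

We allocate the $d$ actions as follows. The three types on level $j$ receive $8n_j$, $n_j$ and $n_j$ copies, where $n_j=\lceil\alpha d\,2^{-j}/40\rceil$ for $j\ge2$. The probes receive between 6 and 15 actions in total, at least one each, so that the number of remaining actions is divisible by 10. The remaining actions form level 1.

For $d\ge d_0$ we have $J\ge3$, and the uniform distribution satisfies
$$\sigma_0(1)\ge1-\alpha,\qquad e^{-Y_0(j)}\le2^{j+2}/\alpha,\qquad p_0(j,\cdot)=(0.8,\,0.1,\,0.1).$$

Two facts hold whenever $\mathcal E_k\le\varepsilon_1$.

**(a) The rotations persist and average out.** Summing (10) over $s$ gives $\prod_sp_k(j,s)\in[0.007,0.009]$. If all three probabilities were at most $0.4$, their product would be at least $0.2\cdot0.2/3>0.009$. Also, each probability is at least $0.007$, so (10) bounds the differences between the numbers $q_k(j,s)$. Thus
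$$\max_sp_k(j,s)\ge0.4,\qquad|q_k(j,s)-q_k(j)/3|\le5/\omega_j. \tag{13}$$

**(b) Later levels stay small.** Call a level $j\ge2$ *dormant at time $k$* if $\delta_jk<1$. By (9), a dormant level has $\sigma_t(j)\le e^{Y_t(j)}\le3\sigma_0(j)$ for all $t\le k$. So the levels dormant at time $k$ have total mass at most $3\alpha$ at all times $t\le k$.

**Lemma E.2.** *For every $k\le1/\delta_{J+1}$, we have $\mathcal E_k\le\varepsilon_1$ and $\sigma_k(\Pi)\le2\alpha e^{-\kappa k/200}$.*

*Proof.* Both claims hold at $k=0$. Assume they hold at all times before $k$.

For $1\le t\le k$ and $2\le j\le J$, equation (9) at time $t-1$ gives
$$w_t({<}j)\le2\sigma_{t-1}(j)\,e^{-Y_{t-1}(j)}\le\frac{2^{j+5}}\alpha\,w_t({\le}j)\,e^{-\delta_jq_t(\le j)}.$$
The sum over $t$ of $w_t({\le}j)e^{-\delta_jq_t(\le j)}$ is at most $\int_0^\infty e^{-\delta_jx}dx=1/\delta_j$. Therefore
$$q_k(j)\le\frac{2^{j+6}}{\alpha\,\delta_{j+1}}$$
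for $j<J$. The same bound holds for $j=J$, because $k\le1/\delta_{J+1}$.

Since $\omega_j^2/\delta_{j+1}=\omega_j^{7/16}$, the induction hypothesis and (12) yield
$$\mathcal E_k\le2\sum_j\omega_j^2q_k(j)+\kappa\sum_{t<k}\sigma_t(\Pi)\le\frac{\varepsilon_1}2+800\alpha\le\varepsilon_1 .$$

Next, the cumulative payoff of a probe is
$$(Gq_k)_{[\pi,s]}=\kappa\Big(\sum_{j\ge2,\ j\equiv\pi}\big(q_k(j,s)-\tfrac13q_k(j)\big)-\tfrac1{100}\,q_k({\le}J)\Big).$$
By (b), the dormant levels contribute at most $6\alpha k$ to the inner sum. Every other level in the sum has $\delta_jk\ge1$, so by (13) it contributes at most $5k\delta_j/\omega_j=5k\omega_j^{1/4}$. By (12), these contributions total at most $10^{-3}k$. Finally, $q_k({\le}J)\ge(1-4\alpha)k$.

Hence $(Gq_k)_{[\pi,s]}\le-\kappa k/200$. By (11), the total mass of $\tilde\sigma_k$ is at least $1/2$. This gives the bound on $\sigma_k(\Pi)$. ∎

### E.3 Every iterate is exploitable

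**Proof of Theorem 3.8.** Fix $k\le1/\delta_{J+1}$. Let $j$ be the highest level that is not dormant at time $k$.

*Step 1: Two adjacent levels carry almost all the mass.* Levels above $j$ have mass at most $3\alpha$, and the probes have mass at most $2\alpha$.

If $j\ge3$, let $k'=\lceil1/\delta_j\rceil-1<k$. All levels from $j$ upward are dormant at time $k'$, so
$$q_k({\le}j-1)\ge(1-10\alpha)k'\ge\frac1{4\delta_j}.$$
Using (9), (12) and $\delta_{j-1}/\delta_j=\omega_j^{-1/4}$, we obtain
$$\sigma_k({<}j-1)\le e^{-Y_k(j-1)}\le\frac{2^{j+2}}\alpha\,e^{-\omega_j^{-1/4}/4}\le\alpha .$$

In all cases, the mass outside levels $j-1$ and $j$ is at most $6\alpha$, where level 0 is understood to be empty. One of these two levels, say $l$, has mass at least $0.49$. By (13), some $s$ satisfies
$$\sigma_k(l,s)-\sigma_k(l)/3\ge0.03 .$$

*Step 2: A profitable deviation exists.* Let $z$ be $\sigma_k$ or any iterate of epoch $k+1$. By (P2), $\|z-\sigma_k\|_1\le3\kappa\le\alpha$.

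If $l\ge2$, take the probe $[\pi,s]$ with $\pi\equiv l$. The other of the two levels has the opposite parity, so
$$(Gz)_{[\pi,s]}\ge\kappa\,(0.03-6\alpha-0.01-\alpha)\ge\kappa/100 .$$

If $l=1$, consider the three differences $\sigma_k(1,s'-1)-\sigma_k(1,s'+1)$. They sum to zero and one has absolute value at least $0.03$, so one of them is at least $0.015$. The probes contribute nonnegatively to the payoffs of level 1. For the corresponding $s'$,
$$(Gz)_{(1,s')}\ge\omega\,(0.015-\alpha)-\delta_2\ge\omega/100 .$$

Thus $\mathrm{EG}(z,z)\ge\omega/(50\eta)$ in both cases. If $k\ge1/\delta_3$, then $j\ge3$ and $l\ge2$, so $\mathrm{EG}(z,z)\ge\kappa/(50\eta)$.

*Step 3: Parameters.* Take $\omega=100\eta\varepsilon$. For $c$ small enough, the hypothesis on $\varepsilon$ gives $\omega\le\min\{\omega_*,\kappa,\sqrt{\eta\varepsilon}\}$. The gap is then at least $2\varepsilon$ up to time
$$1/\delta_{J+1}=\omega^{-(5/4)^{J+1}}\ge(\eta\varepsilon)^{-2^{cd}},$$
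where the inequality holds for $d\ge d_0$. The second claim of the theorem follows from $1/\delta_3\le\omega^{-2}\le(\eta\varepsilon)^{-2}$ and $\kappa/(50\eta)\ge c\min\{1,1/\eta\}$. ∎

### E.4 Boosted anchors

**Proof of Proposition 3.9.** Let $z^\star=\mathcal P(\sigma_0,Mz^\star/(\lambda\rho))$ be the entropy-regularized equilibrium. Then
$$\mathrm{EG}(z^\star)=\lambda\rho\max_{w\in\mathcal W}\langle\log z^\star,w-z^\star\rangle\le\lambda\rho L .$$
The update satisfies (4) with $\rho$ in place of $\gamma$ and with $\xi=M(\sigma_k-z^\star)/\lambda$. The inner product in (4) vanishes by skew-symmetry. Hence $\mathrm{KL}(z^\star\|\sigma_k)\le(1-\rho)^kL$, and Pinsker's inequality completes the proof. ∎
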